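\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amssymb}

\DeclareMathOperator{\Tr}{Tr}
\newcommand{\E}{\mathbb E}
\newcommand{\J}{\mathbb J}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\numberwithin{equation}{section}

\begin{document}

\title[Minimal fluctuations of random truncations]{Minimal fluctuations of random truncations of delocalized unitary matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Keep each row of a deterministic $n\times n$ unitary matrix with probability $s$ and each column with probability $t$. We study the variance of a polynomial linear statistic of the squared singular values, given the dimensions of the truncation. Among matrices whose largest entry tends to zero, the Fourier matrix asymptotically minimizes this variance, provided that the first Chebyshev coefficient of the polynomial is nonzero or that the entries are $o(n^{-1/4})$. The minimum is the Haar variance without its first term. If both provisos are dropped, the bound fails: projective planes give orthogonal matrices with entries $O(n^{-1/4})$ for which, at $s=t=1/2$, a quadratic statistic has vanishing variance. For quadratic statistics we find exactly the pairs $(s,t)$ at which the Fourier matrix can be beaten.
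\end{abstract}

\maketitle

\section{Introduction}

Take a unitary matrix $U$ of size $n$. Keep each row with probability $s$ and each column with probability $t$, independently, call $\mathcal U$ what remains, and put $\mathcal M=\mathcal U\mathcal U^*$. Farrell \cite{Far} showed that the spectral distribution of $\mathcal M$ has the same limit for a Haar matrix and for the discrete Fourier transform (DFT) matrix; see \cite{AF,Kun} for extensions.

Beffara, Donati-Martin and Rouault \cite{BDR} separated two sources of fluctuation in $\Tr\mathcal M$. The dimensions of $\mathcal U$ contribute at order $n^{1/2}$, in the same way in both models. When this contribution is removed by conditional centering, there remains a tied-down Brownian bridge in the Haar model, and nothing at all in the DFT model. A good choice of $U$ thus suppresses the conditional fluctuations of the trace.

We ask how far this can be pushed for $\Tr f(\mathcal M)$, where $f$ is a polynomial. Permutation matrices, for which $\mathcal M^2=\mathcal M$, show that some restriction is needed. We assume that the largest entry of $U$ tends to zero, however slowly. For Haar unitary matrices the limiting variance is $\sum_{k\ge1}ka_k^2$, where the $a_k$ are the Chebyshev coefficients of $f$ \cite{DP}. We prove that, if $a_1\neq0$, no choice of $U$ brings it below
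\[\sum_{k\ge2}ka_k^2,\]
a value attained by the DFT. So the term suppressed in \cite{BDR} is then the only one that can be removed. For nonconstant $f$, the condition $a_1\ne0$ holds for all $(s,t)$ outside an algebraic curve, and for all $(s,t)$ if $f$ is monotone.

When $a_1=0$, the same bound holds if the entries are $o(n^{-1/4})$, and this threshold is sharp. An orthogonal matrix built on a finite projective plane has entries $O(n^{-1/4})$, and at $s=t=1/2$ the dimensions of $\mathcal U$ determine $\Tr(\mathcal M-\mathcal M^2)$ up to an error tending to zero. More generally, for a quadratic $f$ with $a_1=0$, we show that the DFT can be beaten if and only if
\[\frac1{s(1-s)}+\frac1{t(1-t)}<10 .\]

The closest earlier work is that of V\'azquez-Becerra \cite{VB}. He bounds cumulants of traces for the ensembles of \cite{AF}, whose entries have order $n^{-1/2}$, and computes covariances for the randomly signed and permuted DFT. The value of the DFT variance is essentially his. What is new here is the lower bound over all matrices with small entries, and its failure at the threshold. We use centered alternating traces as in \cite{Kun,VB}, and injective graph sums as in \cite{Male}; see \cite{GJKP} for graph sums of Fourier-type matrices. The main tool is an inequality which, for the graphs arising in our error terms, improves the bound $n$ of Mingo and Speicher \cite{MS} to $n\max|U_{ij}|^4$. The matrices in our examples are known from design theory \cite{BNZ,Ber}.

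Section 2 fixes the notation and Section 3 states the results. Section 4 proves the inequality on graph sums and then the theorems. Section 5 describes two cases left open.

\section{Notation}

\subsection{The statistics}
Fix $s,t\in(0,1)$. The matrix $U\in\mathbb U(n)$ is deterministic. As in \cite{BDR}, the variables $R_i,C_j$ are independent and uniform on $[0,1]$, row $i$ is kept if $R_i\le s$, and column $j$ is kept if $C_j\le t$. Let $S$ and $S'$ be the numbers of rows and columns kept. For a random variable $F$, set $F^\circ=F-\E[F\mid S,S']$. For $f:[0,1]\to\mathbb R$, define
\[\mathcal V(f)=\big(\Tr f(\mathcal M)\big)^\circ,\qquad \Delta(f,U)=\E\,\mathcal V(f)^2 .\]
For $f(x)=x$, the variable $\mathcal V(f)$ is the $\mathcal V^{(n)}_{s,t}$ of \cite{BDR}. The normalized indicators
\[\xi_i=\frac{\mathbf 1_{R_i\le s}-s}{\sqrt{s(1-s)}},\qquad \eta_j=\frac{\mathbf 1_{C_j\le t}-t}{\sqrt{t(1-t)}}\]
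satisfy
\begin{equation}\label{square}
\xi_i^2=1+\gamma_s\xi_i,\qquad \eta_j^2=1+\gamma_t\eta_j,\qquad\text{where }\gamma_s=\frac{1-2s}{\sqrt{s(1-s)}} .
\end{equation}
We put
\[g=\gamma_s^2+\gamma_t^2=\frac1{s(1-s)}+\frac1{t(1-t)}-8 .\]

\subsection{Chebyshev coefficients}
Let $c=s+t-2st$ and $r=\sqrt{s(1-s)t(1-t)}$, so that $[c-2r,c+2r]\subset[0,1]$. Define polynomials $\Gamma_k$ by $\Gamma_k(c+r(z+z^{-1}))=z^k+z^{-k}$. For a real polynomial $f$ we write
\[f=a_0+\sum_{k\ge1}a_k\Gamma_k,\qquad \sigma^2(f)=\sum_{k\ge2}ka_k^2 .\]
Thus $a_k=\pi^{-1}\int_0^\pi f(c+2r\cos\theta)\cos k\theta\,d\theta$, and
\[a_1=\frac{2r}\pi\int_0^\pi f'(c+2r\cos\theta)\sin^2\theta\,d\theta .\]
Suppose $f$ is not constant. If it is monotone on $[0,1]$, then $a_1\neq0$. In general $a_1/r$ is a polynomial in $(s,t)$, and it is nonzero because it equals $f'(t)$ at $s=0$.

\subsection{Parameters of the matrix}
We write $\|\cdot\|$ and $\|\cdot\|_2$ for the operator and Frobenius norms, and $\J$ for the all-ones matrix. Set
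\[\mu=\max_{i,j}|U_{ij}|,\qquad \tau=\sum_{i,j}|U_{ij}|^4,\qquad \delta=\mu^2\tau .\]
Then $1\le\tau\le n\mu^2$ and $1/n\le\delta\le n\mu^4$. A sequence of matrices is \emph{delocalized} if $\mu\to0$; its sizes need not run through all integers. Let
\[P=(|U_{ij}|^2),\qquad Q=(U_{ij}^2),\qquad V=P-\J/n .\]
Since $P$ is doubly stochastic, $V\J=\J V=0$. The singular values $\lambda_1,\dots,\lambda_n$ of $V$ lie in $[0,1]$, and $\sum\lambda_i^2=\tau-1$. Constants implied by $O(\cdot)$ never depend on $n$ or $U$.

\section{Bounds on the variance}

In statements covering both groups, $\beta'=1$ for $\mathbb U(n)$ and $\beta'=1/2$ for $\mathbb O(n)$. For comparison, corners of Haar matrices give Jacobi ensembles, whose linear statistics are asymptotically Gaussian with variance $\beta'^{-1}(a_1^2+\sigma^2(f))$ in the range of dimensions treated in \cite[Theorem 1.3]{DP}.

\subsection{Delocalized matrices}

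Our main result is the following lower bound.

\begin{thm}\label{main}
Let $f$ be a real polynomial. There is a constant $C=C(f,s,t)$ for which the following holds.
\begin{enumerate}
\item If $a_1\neq0$, then for every $n$ and every $U$ in $\mathbb U(n)$, resp.\ $\mathbb O(n)$,
\[\Delta(f,U)\ge\beta'^{-1}\sigma^2(f)-C\mu .\]
\item Whatever the value of $a_1$, for every such $n$ and $U$,
\[\Delta(f,U)\ge\beta'^{-1}\sigma^2(f)-C\sqrt n\,\mu^2 .\]
\item As $n\to\infty$, $\Delta(f,U)$ tends to $\sigma^2(f)$ along DFT matrices, and to $2\sigma^2(f)$ along normalized real Hadamard matrices.
\item If $a_1\ne0$ and $\deg f\ge2$, a delocalized sequence satisfies $\Delta(f,U)\to\sigma^2(f)$ if and only if $\tau\to1$ and $\|Q\|\to0$.
\end{enumerate}
\end{thm}

In particular, no delocalized sequence has a uniformly bounded number variance.

\begin{cor}\label{count}
Along every delocalized sequence, $\sup_{x\in[0,1]}\Delta(\mathbf 1_{[0,x]},U)\to\infty$.
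\end{cor}

Both statements come from an estimate valid on the whole unitary group.

\begin{thm}\label{formula}
For a real polynomial $f$ and $U\in\mathbb U(n)$, let
\begin{align*}
\Phi(\lambda)&=\sum_{k\ge2}ka_k^2\lambda^{2k}+\Big(\sum_{k\text{ odd}}ka_k\lambda^k\Big)^2+\Big(\sum_{k\text{ even}}ka_k\lambda^k\Big)^2,\\
\Sigma^2&=\sum_{k\ge2}ka_k^2\big(1+\Tr(QQ^*)^k\big)+\sum_{i=1}^n\Phi(\lambda_i).
\end{align*}
Then $\Delta(f,U)^{1/2}=\Sigma+O(\delta^{1/2})$, with a constant depending only on $f,s,t$.
\end{thm}

\subsection{Matrices from finite planes}

Let $q$ be a prime power and $n=q^2+q+1$. Let $A$ be the point-line incidence matrix of the projective plane over $\mathbb F_q$, and set
\[O_q=q^{-1/2}\Big(A-\frac{\J}{q+1+\sqrt q}\Big).\]
This is one of the two-entry orthogonal matrices of \cite[Section 3]{BNZ}.

Next let $\ell\ge3$ divide $q-1$. Let $\Lambda\subset\mathbb F_q^*$ be the subgroup of order $\ell$, and $\chi$ an injective character of $\Lambda$, extended by zero to $\mathbb F_q$. Choose representatives $x_1,\dots,x_n$ of the $n=(q^2-1)/\ell$ orbits of $\Lambda$ in $\mathbb F_q^2\setminus\{0\}$, and set
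\[W_{q,\ell}=q^{-1/2}\big(\chi(x_i\cdot x_j)\big)_{i,j}.\]
Weighing matrices of this kind go back to Berman \cite{Ber}. For each $\ell$ there are infinitely many such $q$.

We test these matrices on $\Gamma_2(x)=r^{-2}(x-c)^2-2$. Up to a factor and an additive constant, it is the only quadratic with $a_1=0$, and $\sigma^2(\Gamma_2)=2$.

\begin{thm}\label{examples}
Let $q\to\infty$, with $\ell$ fixed.
\begin{enumerate}
\item The matrix $O_q$ is orthogonal, $\mu\sim n^{-1/4}$, and
\[\Delta(\Gamma_2,O_q)=2g+O(q^{-1}).\]
\item The matrix $W_{q,\ell}$ is unitary, $\mu\sim(\ell n)^{-1/4}$, and
\[\Delta(\Gamma_2,W_{q,\ell})=2-\tfrac2\ell(2-g)+O(q^{-1}).\]
\end{enumerate}
\end{thm}

\begin{rem}
At $s=t=1/2$ we have $g=0$ and $\Gamma_2(x)=2-16x(1-x)$. For $f(x)=x(1-x)$, the variance $\Delta(f,O_q)$ is therefore $O(n^{-1/2})$. Along any sequence with $\mu=o(n^{-1/4})$, its lower limit is at least $1/128$. Taking $\ell$ large in (2) shows that $o(n^{-1/4})$ cannot be replaced here by $\varepsilon n^{-1/4}$ for any $\varepsilon>0$.
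\end{rem}

These examples beat the bound wherever it can be beaten for a quadratic. Let $m_{\mathbb O}$ and $m_{\mathbb U}$ be the infima of $\liminf\Delta(\Gamma_2,U)$ over all delocalized sequences of orthogonal and unitary matrices, respectively.

\begin{thm}\label{phase}
For all $s,t\in(0,1)$,
\[m_{\mathbb O}=\min(4,2g),\qquad \min(2,g)\le m_{\mathbb U}\le\min\big(2,\,2g,\,\tfrac23(1+g)\big).\]
Hence, in either group, the bound $\liminf\Delta(\Gamma_2,U)\ge\beta'^{-1}\sigma^2(\Gamma_2)$ holds for all delocalized sequences if and only if $g\ge2$.
\end{thm}

\section{Proofs by graph expansion}

\subsection{Preliminaries}

With $i_{k+1}=i_1$, let
\begin{equation}\label{Nk}
N_k=\sum_{i_1,j_1,\dots,i_k,j_k}\ \prod_{a=1}^k\xi_{i_a}U_{i_aj_a}\,\eta_{j_a}\overline{U_{i_{a+1}j_a}} .
\end{equation}

\begin{lem}\label{cheb}
For every real polynomial $f$, we have $\mathcal V(f)=\sum_{k\ge1}a_kN_k^\circ$.
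\end{lem}

\begin{proof}
Let $\Pi=\mathrm{diag}(\mathbf 1_{R_i\le s})$ and $\Pi'=U\,\mathrm{diag}(\mathbf 1_{C_j\le t})\,U^*$. Then $\mathcal M$ is the restriction of $\Pi\Pi'\Pi$ to the range of $\Pi$, and $N_k=\Tr T^k$ with $T=(\Pi-s)(\Pi'-t)/r$. The space $\mathbb C^n$ is an orthogonal sum of common eigenlines of $\Pi,\Pi'$ and of invariant planes on which both have rank one \cite{Hal}.

Such a plane carries one eigenvalue $x$ of $\mathcal M$, equal to the trace of $\Pi\Pi'$ on the plane. There $T$ has determinant $1$ and trace $(x-c)/r$, so $T^k$ has trace $\Gamma_k(x)$. The plane thus contributes zero to $N_k-\Tr\Gamma_k(\mathcal M)$.

Let $e_{ab}$ be the contribution of a line on which $\Pi=a$ and $\Pi'=b$. The same computation applies to a sum of two lines of opposite types, so $e_{00}=-e_{11}$ and $e_{01}=-e_{10}$. Counting dimensions gives
\[N_k-\Tr\Gamma_k(\mathcal M)=e_{11}(S+S'-n)+e_{10}(S-S'),\]
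which is a function of $(S,S')$.
\end{proof}

The products $\xi_I\eta_J=\prod_{i\in I}\xi_i\prod_{j\in J}\eta_j$ are orthonormal; we call $(|I|,|J|)$ their \emph{bidegree}. Conditioning on $(S,S')$ averages over permutations of the $\xi_i$ and of the $\eta_j$. Hence $F\mapsto F^\circ$ preserves bidegrees. If $F=\sum b_{IJ}\xi_I\eta_J$ has bidegree $(p,p')$, then
\begin{equation}\label{sym}
\E|F^\circ|^2=\sum|b_{IJ}|^2-\binom np^{-1}\binom n{p'}^{-1}\Big|\sum b_{IJ}\Big|^2 .
\end{equation}

Consider now a finite multigraph $G$, with loops allowed, in which each edge $e$ has ends $e^-,e^+$ and carries an $n\times n$ matrix $M_e$. A \emph{labelling} is a map $\phi$ from the vertices to $\{1,\dots,n\}$. Put
\[w_G(\phi)=\prod_eM_e\big(\phi(e^-),\phi(e^+)\big),\qquad \Theta(G)=\sum_\phi w_G(\phi).\]
The first bound below is a special case of \cite{MS}.

\begin{lem}\label{euler}
Let $G$ be connected with even degrees. If $\|M_e\|\le1$ for all edges, then $|\Theta(G)|\le n$. If this holds for all edges except two, $e$ and $e'$, then $|\Theta(G)|\le\|M_e\|_2\|M_{e'}\|_2$.
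\end{lem}

\begin{proof}
Follow an Euler tour, and let $M_1,\dots,M_m$ be the matrices met, transposed when necessary. For each pair of steps starting at the same vertex, draw an independent diagonal matrix of uniform random signs. Let $D_a$ be the product of those that involve step $a$. Averaging over the signs forces the indices at all visits of a vertex to agree, so $\Theta(G)=\E\Tr(D_1M_1\cdots D_mM_m)$. Since the $D_a$ are unitary, both bounds follow.
\end{proof}

\subsection{A bound on graph sums}

From now on a \emph{graph} is a bipartite multigraph, with row vertices and column vertices. Each edge goes from a row vertex to a column vertex and carries $U$ or $\overline U$. We write $|G|$ for the number of vertices. A graph is \emph{admissible} if it is connected and all its degrees are even and at least $4$. A \emph{necklace} is a cycle with every edge doubled; this includes two vertices joined by four edges.

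\begin{prop}\label{graph}
If $G$ is admissible and is not a necklace, then $|\Theta(G)|\le\delta$.
\end{prop}

\begin{proof}
We use the theorem of Nash-Williams and Tutte \cite{NW,Tut} that a $4$-edge-connected multigraph has two edge-disjoint spanning trees. We also use that
\begin{equation}\label{pos}
\sum_\phi|w_H(\phi)|^2\le\delta\quad\text{if $H$ is a connected graph with at least $|H|+1$ edges.}
\end{equation}
To see this, keep a spanning tree and one more edge, and bound each of the other factors $P_{ij}$ by $\mu^2\le1$. Summing out the leaves, which is free because $P$ is doubly stochastic, leaves a cycle. It contributes $\Tr(PP^T)^l\le\tau$ for some $l\ge1$.

For a nonempty proper set $X$ of vertices of $G$, let $d(X)$ be the number of edges leaving $X$. This number is even and positive.

\medskip
\noindent\emph{Case 1: $G$ is $4$-edge-connected and not $4$-regular.}
The number of edges exceeds $2|G|$. It is also even, being the sum of the row degrees. So the edges can be split into two spanning graphs $H_1,H_2$, each made of a spanning tree and at least two more edges. Since $w_G=w_{H_1}w_{H_2}$, the Cauchy--Schwarz inequality and \eqref{pos} give the bound.

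\medskip
\noindent\emph{Case 2: $G$ is not $4$-edge-connected.}
Choose $X$ minimal for inclusion with $d(X)=2$, and then $X'$ minimal with the same property inside the complement of $X$. Note that $|X|\ge2$. Let $x,y\in X$ be the ends of the two edges leaving $X$; they may coincide. Let $G[X]$ be the induced graph, and let $M_X(i,j)$ be the sum of $w_{G[X]}(\phi)$ over labellings with $\phi(x)=i$ and $\phi(y)=j$. We claim that $\|M_X\|_2^2\le\delta$.

Add to $G[X]$ an edge $e_0=xy$. The resulting multigraph has the same degrees as in $G$, hence at least $2|X|$ edges. It is $4$-edge-connected. Indeed, one side $X_1$ of any of its cuts does not contain both $x$ and $y$, and the cut then has $d(X_1)$ edges, which is at least $4$ by minimality. Take two edge-disjoint spanning trees $T_1,T_2$.

If $x\ne y$, we may assume $e_0\in T_1$, after renaming the trees or exchanging one edge. If $x=y$, then $G[X]$ is itself $4$-edge-connected and has at least $2|X|$ edges. In both cases the edges of $G[X]$ outside $T_1$ form a connected spanning graph $H$ with at least $|X|+1$ edges. For any matrix $B$, the Cauchy--Schwarz inequality gives
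\[\Big|\sum_{i,j}B_{ij}M_X(i,j)\Big|^2\le\Big(\sum_\phi|B_{\phi(x)\phi(y)}|^2\,|w_{T_1\setminus e_0}(\phi)|^2\Big)\Big(\sum_\phi|w_H(\phi)|^2\Big).\]
The first factor equals $\|B\|_2^2$, by summing out leaves, and the second is at most $\delta$. This proves the claim, and the same holds for $X'$.

Now replace $G[X]$ by a single edge from $x$ to $y$ carrying $M_X$, and do likewise for $X'$. This preserves $\Theta(G)$, and the new multigraph is connected with even degrees. Lemma~\ref{euler} gives $|\Theta(G)|\le\|M_X\|_2\|M_{X'}\|_2\le\delta$.

\medskip
\noindent\emph{Case 3: $G$ is $4$-regular and $4$-edge-connected.}
Cases 1 and 2 cover every admissible graph that is not $4$-regular. We reduce to such graphs by using the unitarity of two well-chosen edges.

Call an edge \emph{simple} if no other edge is parallel to it. A quadruple edge would make $G$ a necklace, and a triple edge would give a cut of size $2$. Since $G$ is not a necklace, it therefore has a simple edge, and every vertex meets an even number of simple edges. These edges contain a cycle, of length at least $4$. So there is a path $\pi=(v,u,u',v')$ on four distinct vertices with three simple edges. As in the classical construction of non-separating paths, choose $\pi$ so that the largest component of $G-\pi$ is as large as possible.

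\emph{Every component of $G-\pi$ sends an even number of edges to $\{u,u'\}$.} By bipartiteness, $uv'$ and $u'v$ are not edges. So each of $u,u'$ sends exactly two edges out of $\pi$, and each of $v,v'$ sends at most three. Each component receives at least four edges, so there are at most two components. If the assertion fails, there are two, $K$ and $K'$ with $|K|\ge|K'|$, and one of $u,u'$ sends exactly one edge to each. By symmetry let it be $u$.

Let $x\in K'$ be the neighbour of $u$. The edge $ux$ is simple, so there is another simple edge $xy$. The vertex $y$ is not in $K$, and it is of the same kind as $u$, so $y\notin\{v,u'\}$. The paths $(x,u,u',v')$ and $(y,x,u,v)$ consist of simple edges. The first avoids $K\cup\{v\}$ and the second avoids $K\cup\{u'\}$. By the choice of $\pi$, neither $v$ nor $u'$ is adjacent to $K$. Hence $K$ sends one edge to $u$ and three to $v'$. But then $d(K\cup\{v'\})=2$, a contradiction.

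Next we colour all edges except $uv$ and $u'v'$ red or blue, so that:
\begin{itemize}
\item $u,u'$ each meet three red edges, and $v,v'$ each meet three blue edges;
\item every other vertex meets an even number of edges of each colour.
\end{itemize}
To do this, colour red the remaining edges at $u$ and $u'$. In each component of $G-\pi$, pair up the ends of the red edges arriving there, and join each pair by a path in the component. Colour red the edges used an odd number of times by these paths, and colour the rest blue.

The red graph has only two vertices of odd degree, $u$ and $u'$, so they lie in one red component. Likewise $v$ and $v'$ lie in one blue component. Any other monochromatic component avoids $\pi$ and has even degrees. Since $G$ is connected, it touches an edge of the other colour. Switching its colour preserves the two properties above and lowers the total number of monochromatic components. We may thus assume that the red graph and the blue graph are both connected.

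Let $X$ be the set of vertices meeting both colours, and let $\psi$ be a labelling of $X$. Let $\Psi_1(\psi;i,i')$ be the sum of the weights of the red graph over labellings that extend $\psi$ and send $(u,u')$ to $(i,i')$. Define $\Psi_2(\psi;j,j')$ in the same way from the blue graph and $(v,v')$. Then
\[\Theta(G)=\sum_\psi\sum_{i,i',j,j'}\Psi_1(\psi;i,i')\,M_{ij}M'_{i'j'}\,\Psi_2(\psi;j,j'),\]
where $M$ and $M'$ are the matrices on $uv$ and $u'v'$, possibly transposed. Since $M\otimes M'$ is unitary, $|\Theta(G)|^2\le\big(\sum|\Psi_1|^2\big)\big(\sum|\Psi_2|^2\big)$.

Finally $\sum|\Psi_1|^2=\Theta(G_1)$, where $G_1$ consists of the red graph and a conjugate copy, glued along $X\cup\{u,u'\}$. This graph is connected, $u$ and $u'$ have degree $6$ in it, and all other degrees are $4$. Cases 1 and 2 give $\Theta(G_1)\le\delta$. The same argument applies to $\Psi_2$.
\end{proof}

Call a labelling \emph{injective} if it is injective on the row vertices and on the column vertices. Let $\Theta^0(G)$ be the sum of $w_G$ over injective labellings. A \emph{quotient} of $G$ is obtained by merging vertices of the same kind and keeping all edges. By M\"obius inversion, $\Theta^0(G)-\Theta(G)$ is a fixed linear combination of the $\Theta(G')$, for proper quotients $G'$. If $G$ is admissible, each such $G'$ is admissible and has a vertex of degree at least $8$. Hence, for admissible $G$,
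\begin{equation}\label{inj}
\Theta^0(G)=\begin{cases}\Theta(G)+O(\delta)&\text{if $G$ is a necklace},\\ O(\delta)&\text{otherwise.}\end{cases}
\end{equation}

\subsection{Proof of Theorem~\ref{formula}}

Let $k\ge2$, and let $H$ be a connected graph with $2k$ edges and even degrees. Put
\[Y(H)=\sum_{\phi\text{ injective}}w_H(\phi)\prod_x\zeta_x^{\deg(x)/2},\]
where $\zeta_x=\xi_{\phi(x)}$ at a row vertex and $\zeta_x=\eta_{\phi(x)}$ at a column vertex.

\begin{lem}\label{small}
If $H$ is neither a cycle nor a path with every edge doubled, then $\E|Y(H)^\circ|^2=O(\delta)$.
\end{lem}

\begin{proof}
By \eqref{square}, $Y(H)$ is a constant plus a fixed linear combination of the variables
\[Y(H,X)=\sum_{\phi\text{ injective}}w_H(\phi)\prod_{x\in X}\zeta_x,\]
where $X$ is nonempty and contains all vertices of degree $2$. In $\E|Y(H,X)|^2$, a pair of labellings contributes only if both give $X$ the same sets of rows and columns. Sorting the pairs by their coincidences, we get a sum of terms $\Theta^0(G)$. Here $G$ is obtained by gluing $H$ to a conjugate copy, with $X$ glued onto its copy and possibly other vertices glued as well. Every such $G$ is admissible.

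Suppose $G$ is a necklace. Since the degrees of $H$ are even, the number of edges that $H$ takes from a parallel pair has the same parity all around $G$. As $H$ is connected and has half of the edges, it is a cycle or a doubled path. This is excluded, so \eqref{inj} gives the lemma.
\end{proof}

Let $H_k$ be the cycle of length $2k$ whose edges carry $U$ and $\overline U$ alternately. By \eqref{Nk}, $N_k$ is the sum of $Y(H)$ over all quotients $H$ of $H_k$. The only cycle among them is $H_k$, and we write $Z_k=Y(H_k)$.

An Euler tour of a doubled path runs from one end to the other and back. So the quotients that are doubled paths are the $k$ foldings of $H_k$ about an axis through two opposite vertices. Each of their parallel pairs carries $U$ and $\overline U$. Summing these $k$ terms over all labellings, injective or not, gives
\[L_k=\begin{cases}k\,\xi^T(PP^T)^{(k-1)/2}P\eta&\text{if $k$ is odd},\\[2pt]
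\frac k2\,\xi^T(PP^T)^{k/2}\xi+\frac k2\,\eta^T(P^TP)^{k/2}\eta&\text{if $k$ is even}.\end{cases}\]
The non-injective labellings add terms $Y(H)$ with $|H|\le k$, to which Lemma~\ref{small} applies. Also $N_1=\xi^TP\eta=L_1$. With $L=\sum_{k\ge1}a_kL_k$, Lemmas~\ref{cheb} and~\ref{small} give
\begin{equation}\label{dec}
\E\Big|\mathcal V(f)-\sum_{k\ge2}a_kZ_k^\circ-L^\circ\Big|^2=O(\delta).
\end{equation}
The variable $Z_k$ has bidegree $(k,k)$, while $L$ has total degree at most $2$. So $L^\circ,Z_2^\circ,Z_3^\circ,\dots$ are orthogonal, and it remains to compute their norms.

\subsubsection{The cycles}
The second moment of $Z_k$ is the sum of $\Theta^0(G)$ over all gluings of the vertices of $H_k$ onto those of a conjugate copy. The graph $G$ is a necklace exactly when the gluing is one of the $k$ rotations or $k$ reflections that preserve the two kinds of vertices. A rotation gives $\Theta(G)=\Tr(PP^T)^k=1+\sum_i\lambda_i^{2k}$, and a reflection gives $\Theta(G)=\Tr(QQ^*)^k$.

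The coefficients of $Z_k$ sum to $\Theta^0(H_k)$, which is $O(n)$ by M\"obius inversion and Lemma~\ref{euler}. The last term in \eqref{sym} is therefore $O(n^{-2})=O(\delta)$. By \eqref{inj},
\begin{equation}\label{cycles}
\E|Z_k^\circ|^2=k\Big(1+\sum_i\lambda_i^{2k}+\Tr(QQ^*)^k\Big)+O(\delta).
\end{equation}

\subsubsection{The paths}
Replacing $P$ by $V$ changes $L$ by a function of $(S,S')$. Hence $L^\circ=(\xi^TB\eta+\frac12\xi^TB'\xi+\frac12\eta^TB''\eta)^\circ$, where
\[B=\sum_{k\text{ odd}}ka_k(VV^T)^{(k-1)/2}V,\qquad B'=\sum_{k\text{ even}}ka_k(VV^T)^{k/2},\]
and $B''$ is defined like $B'$ with $V^TV$. The entries of each of these matrices sum to zero. By \eqref{sym}, the part of bidegree $(1,1)$ contributes $\|B\|_2^2$.

Since $\|V\|\le1$, we have $B'_{ii}=O((VV^T)_{ii})$. Moreover $(VV^T)_{ii}\le\sum_jP_{ij}^2\le\mu^2$, so $\sum_i(B'_{ii})^2=O(\delta)$. The diagonal part of $\frac12\xi^TB'\xi$ thus has variance $O(\delta)$. The coefficients of its off-diagonal part sum to $-\frac12\Tr B'=O(\sqrt{n\delta})$, so by \eqref{sym} this part contributes $\frac12\|B'\|_2^2+O(\delta)$. The same holds for $B''$. Altogether
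\begin{equation}\label{paths}
\E|L^\circ|^2=\sum_i\Big(\sum_{k\text{ odd}}ka_k\lambda_i^k\Big)^2+\sum_i\Big(\sum_{k\text{ even}}ka_k\lambda_i^k\Big)^2+O(\delta).
\end{equation}
By \eqref{cycles} and \eqref{paths}, the variable subtracted from $\mathcal V(f)$ in \eqref{dec} has second moment $\Sigma^2+O(\delta)$. The triangle inequality finishes the proof. \qed

\subsection{Proofs of Theorem~\ref{main} and Corollary~\ref{count}}

We always have $\Sigma^2\ge\sigma^2(f)$. If $U$ is real, then $Q=P$ and $\Tr(QQ^*)^k\ge1$, so $\Sigma^2\ge2\sigma^2(f)$. Since $\delta\le n\mu^4$, Theorem~\ref{formula} gives (2).

Part (1) is trivial if $\deg f\le1$, so assume $\deg f\ge2$ and $a_1\neq0$. The polynomial $\Phi(\lambda)/\lambda^2$ is positive on $(0,1]$ and equals $a_1^2$ at $0$. It is therefore bounded below on $[0,1]$ by some $\varepsilon>0$, and
\[\Sigma^2\ge\sigma^2(f)+\varepsilon(\tau-1)\ge\min(\sigma^2(f),\varepsilon)\,\tau .\]
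Thus $\delta^{1/2}=O(\mu\Sigma)$, and the error in Theorem~\ref{formula} becomes a relative one:
\[\Delta(f,U)^{1/2}=(1+O(\mu))\,\Sigma .\]
This proves (1). It also proves (4), because $\sum_i\Phi(\lambda_i)$ is comparable to $\tau-1$ and
\[\|Q\|^{2k}\le\Tr(QQ^*)^k\le\|Q\|^{2k-2}\tau .\]

In (3) we have $V=0$ and $\delta=1/n$. For a real Hadamard matrix, $Q=\J/n$. For the DFT, $(QQ^*)_{ii'}$ equals $1/n$ if $2i\equiv2i'$ modulo $n$ and vanishes otherwise, so $\|Q\|^2\le2/n$. Both limits follow from Theorem~\ref{formula}. \qed

\medskip
For the corollary, let $f_m$ be the $m$-th Bernstein polynomial of $\mathbf 1_{(c,1]}$. It increases from $0$ to $1$, so its coefficient $a_1$ is nonzero. Moreover
\[\mathcal V(f_m)=-\int_0^1f_m'(x)\,\mathcal V(\mathbf 1_{[0,x]})\,dx .\]
Jensen's inequality and Theorem~\ref{main}(1) give, for each $m$,
\[\liminf\ \sup_x\Delta(\mathbf 1_{[0,x]},U)\ge\liminf\Delta(f_m,U)\ge\sigma^2(f_m).\]
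As $m\to\infty$, the $k$-th coefficient of $f_m$ tends to $\sin(k\pi/2)/(k\pi)$ by dominated convergence. Fatou's lemma gives $\sigma^2(f_m)\to\infty$. \qed

\subsection{Proofs of Theorems~\ref{examples} and~\ref{phase}}

Here $\delta$ need not be small, so we expand $N_2$ directly. Write $w=U_{ij}\overline{U_{i'j}}\,U_{i'j'}\overline{U_{ij'}}$ and
\begin{gather*}
\kappa=\sum_{i\ne i',\,j\ne j'}|w|^2,\qquad \kappa'=\sum_{i\ne i',\,j\ne j'}w^2,\qquad \nu=\frac{(n-\tau)^2}{n(n-1)},\\
\alpha=\sum_i\sum_{j\ne j'}P_{ij}^2P_{ij'}^2,\qquad \alpha'=\sum_j\sum_{i\ne i'}P_{ij}^2P_{i'j}^2 .
\end{gather*}
The number $\kappa'$ is real, since exchanging $j$ and $j'$ conjugates $w$. Restoring the terms $j=j'$ gives
\begin{equation}\label{rows}
\kappa+\alpha'=\sum_{i\ne i'}\big((PP^T)_{ii'}\big)^2,\qquad \kappa'+\alpha'=\sum_{i\ne i'}|(QQ^*)_{ii'}|^2 .
\end{equation}
The same identities hold with $\alpha$, $P^TP$ and $Q^*Q$. By \eqref{square},
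\begin{align*}
N_2=Z_2&+\sum_i(1+\gamma_s\xi_i)\sum_{j\ne j'}P_{ij}P_{ij'}\eta_j\eta_{j'}\\
&+\sum_j(1+\gamma_t\eta_j)\sum_{i\ne i'}P_{ij}P_{i'j}\xi_i\xi_{i'}+F,
\end{align*}
where $F=\sum_{i,j}P_{ij}^2(1+\gamma_s\xi_i)(1+\gamma_t\eta_j)$.

We apply \eqref{sym} in each bidegree. The coefficients of $Z_2$ are $4\operatorname{Re}w$, and their squares sum to $2(\kappa+\kappa')$. In bidegrees $(0,2)$ and $(2,0)$ the coefficients sum to $n-\tau$. In bidegrees $(2,2)$, $(1,2)$ and $(2,1)$ they sum to $O(n)$. This gives
\begin{equation}\label{exact}
\begin{split}
\Delta(\Gamma_2,U)={}&2(\kappa+\kappa')+2(\kappa+\alpha-\nu)+2(\kappa+\alpha'-\nu)\\
&+2\gamma_s^2\alpha+2\gamma_t^2\alpha'+\E|F^\circ|^2+O(n^{-1}).
\end{split}
\end{equation}
The first six terms are nonnegative. The second and third are exactly the contributions of bidegrees $(0,2)$ and $(2,0)$. If the matrix $(P_{ij}^2)$ has constant row and column sums, then
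\begin{equation}\label{F}
\E|F^\circ|^2\le\gamma_s^2\gamma_t^2\sum_{i,j}P_{ij}^4 .
\end{equation}

\subsubsection{Proof of Theorem~\ref{examples}}
(1) We have $AA^T=A^TA=qI_n+\J$, and all row and column sums of $A$ equal $q+1$. So $O_q$ restricts to an isometry of the space of vectors with sum zero. Since $n=(q+1+\sqrt q)(q+1-\sqrt q)$, it also fixes the constant vectors. Hence it is orthogonal.

The entries of $P$ take one value, $q^{-1}+O(q^{-2})$, on incident pairs and another, $O(q^{-3})$, elsewhere. This gives $\mu\sim n^{-1/4}$. Along every row and every column,
\[\sum P_{ij}^2=q^{-1}+O(q^{-2}),\qquad\sum P_{ij}^4=O(q^{-3}).\]
It follows that $\alpha$, $\alpha'$ and $\nu$ all equal $1+O(q^{-1})$, and that the right side of \eqref{F} is $O(q^{-1})$.

Since $P$ is a linear combination of $A$ and $\J$, the matrices $PP^T$ and $P^TP$ are constant off the diagonal. The second and third terms of \eqref{exact} therefore vanish. Hence $\kappa=\nu-\alpha=O(q^{-1})$, and $\kappa'=\kappa$ because $O_q$ is real. What remains of \eqref{exact} is $2g+O(q^{-1})$.

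\medskip
(2) The matrix is symmetric. There are $\ell q$ vectors $y$ with $x_i\cdot y\in\Lambda$, so each row has $q$ nonzero entries, all of modulus $q^{-1/2}$. Fix $i\ne i'$ and put $z_j=\chi(x_i\cdot x_j)\overline{\chi(x_{i'}\cdot x_j)}$.

If $x_i$ and $x_{i'}$ are proportional, their ratio is not in $\Lambda$, and all $z_j$ vanish. Otherwise $y\mapsto(x_i\cdot y,x_{i'}\cdot y)$ is a bijection of $\mathbb F_q^2$. Exactly $\ell$ of the $z_j$ are then nonzero, and they are the $\ell$-th roots of unity. In both cases $\sum z_j=0$, so the matrix is unitary. Since $\ell\ge3$, we also have $\sum z_j^2=0$, so $\kappa'=-\alpha'$ by \eqref{rows}.

There are $n(n-(q-1)/\ell)$ non-proportional ordered pairs, and each contributes $\ell(\ell-1)q^{-4}$ to $\kappa$. Thus
\[\kappa=1-\ell^{-1}+O(q^{-1}),\qquad \alpha=\alpha'=n(q-1)q^{-3}=\ell^{-1}+O(q^{-1}).\]
Again $\nu=1+O(q^{-1})$, and the right side of \eqref{F} is $O(q^{-1})$. Now \eqref{exact} equals $2(1-2/\ell)+2g/\ell+O(q^{-1})$. \qed

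\subsubsection{Proof of Theorem~\ref{phase}}
The upper bounds are given by the DFT, the real Hadamard matrices of order $2^m$, $O_q$ and $W_{q,3}$.

For the lower bounds, take a delocalized sequence. Since $\tau\le n\mu^2$, we have $\nu\to1$. Put $b=\min(\alpha,\alpha')\ge0$. The second and third terms of \eqref{exact} are nonnegative, so $\kappa\ge\nu-b$. By \eqref{rows} and its version for columns, $\kappa'\ge-b$. Hence
\[\Delta(\Gamma_2,U)\ge2(\nu-2b)_++2gb-O(n^{-1})\ge\nu\min(2,g)-O(n^{-1}).\]
If $U$ is real, then $\kappa'=\kappa$, and we get instead
\[\Delta(\Gamma_2,U)\ge4(\nu-b)_++2gb-O(n^{-1})\ge\nu\min(4,2g)-O(n^{-1}).\]
The last assertion follows, because $2g<4$ and $\frac23(1+g)<2$ are both equivalent to $g<2$. \qed

\section{About the remaining cases and two questions}

For quadratic statistics, the least variance over delocalized orthogonal matrices is now known at every $(s,t)$. In the unitary case, Theorem~\ref{phase} says where the DFT is optimal for $\Gamma_2$, but gives the optimal value only when $g=0$ or $g\ge2$.

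\medskip
\noindent\textbf{Question 1.} What is $m_{\mathbb U}$ when $0<g<2$?

\medskip
The DFT suppresses the conditional fluctuations of $\Tr\Gamma_1(\mathcal M)$, and projective planes suppress those of $\Tr\Gamma_2(\mathcal M)$ at $s=t=1/2$. By Theorem~\ref{main}, an example of higher degree would need $a_1=0$ and $\liminf n^{1/4}\mu>0$. We do not know whether one exists.

\medskip
\noindent\textbf{Question 2.} Can $\Delta(f,U)$ tend to zero along a delocalized sequence, for some $(s,t)$ and some polynomial $f$ of degree at least $3$?

\end{document}
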